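\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\bR{\mathbb{R}} \def\bS{\mathbb{S}} \def\bN{\mathbb{N}}
\def\cA{\mathcal{A}} \def\cB{\mathcal{B}} \def\umu{\underline{\mu}}
\let\le\leqslant \let\ge\geqslant

\title{A Level Set Method with Hermite Iterations and Sharp Semismoothness Orders for the Least-Squares Constrained Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares constrained nuclear norm minimization reduces to a scalar equation for the norm of a projection onto a dilated convex set. Ma, Ma and Sun proved that the Clarke generalized Jacobian of such a function is nonsingular. Under constraint nondegeneracy, this gives the secant method R-order $2^{1/3}$, or $(1+\sqrt5)/2$ if the Jacobian is a singleton. We derive an exact formula for the Jacobian and characterize all projection norm functions. We prove that the value function is strongly semismooth under strict complementarity alone, and also under quadratic growth at a unique solution. Quadratic growth by itself gives order $1/2$, which is sharp. We then design a globally convergent level set method with Hermite iterations. It solves the same subproblems as the secant method and has R-order $1+\sqrt2$ under nondegeneracy, with or without differentiability. On every instance it attains an explicit order determined by Puiseux exponents. Over general closed convex sets, no deterministic method using the same projections can guarantee more.
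\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{CP}\tag{CP($\varrho$)}
\min_{X\in\bR^{m\times n}}\|X\|_*\quad\text{s.t. }\|\cA X-b\|\le\varrho ,
\end{equation}
with a linear map $\cA:\bR^{m\times n}\to\bR^p$ and a vector $b\in\bR^p$. Throughout, $\dist(b,\operatorname{range}\cA)<\varrho<\|b\|$. Its regularized counterpart,
\begin{equation}\label{LS}\tag{LS($\lambda$)}
\min_{X\in\bR^{m\times n}}f_\lambda(X):=\lambda\|X\|_*+\tfrac12\|\cA X-b\|^2 ,
\end{equation}
is usually cheaper to solve.

Level set methods turn \eqref{CP} into a root finding problem. Those of \cite{BF,ABDFR} vary a bound on $\|X\|_*$. The variant of Li, Sun and Toh \cite{LST} varies $\lambda$ and solves
\begin{equation}\label{eq:une}
\varphi(\lambda):=\|\cA X(\lambda)-b\|=\varrho ,
\end{equation}
where $X(\lambda)$ is any solution of \eqref{LS}. By duality, $b-\cA X(\lambda)=\Pi_{\lambda Q}(b)$ with $Q:=\{z\mid\|\cA^*z\|_2\le1\}$. The value function $\varphi$ is therefore a projection norm function $\psi(\lambda)=\|\Pi_{\lambda C}(b)\|$. Equation \eqref{eq:une} has a unique root $\lambda^*\in(0,\|\cA^*b\|_2)$.

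For polyhedral gauges, Li, Sun and Yuan \cite{LSY} solved \eqref{eq:une} by the secant method. Ma, Ma and Sun \cite{MMS} bounded $\psi'$ on both sides for a general closed convex set $C$ and deduced that $\partial\psi$ is nonsingular. They also showed that $\varphi$ is $\gamma$-order semismooth for some $\gamma>0$, with $\gamma=1$ under constraint nondegeneracy. The secant method then has R-order at least $(1+\gamma)^{1/3}$, and at least
\[
p_\gamma:=\tfrac12\bigl(1+\sqrt{1+4\gamma}\bigr)
\]
when $\partial\varphi(\lambda^*)$ is a singleton. They left open whether nondegeneracy can be weakened. Some assumption is to be expected, since projections onto spectrahedra can have arbitrarily low order of semismoothness \cite{CMS}.

We weaken the assumptions for the value function and raise the orders; see Table~\ref{tab}. Our contributions are the following.
\begin{enumerate}
\item We replace the bounds of \cite{MMS} by an identity for $\partial\psi$, and we determine exactly which functions $\psi$ occur (Theorems~\ref{th:jac} and~\ref{th:conv}).
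\item We prove strong semismoothness of $\varphi$ under two conditions that allow degeneracy, and the sharp order $1/2$ under quadratic growth (Theorem~\ref{th:ss}, Examples~\ref{ex1} and~\ref{ex2}). Under nondegeneracy, $\varphi$ is in fact analytic on each side of $\lambda^*$, up to and including $\lambda^*$ (Theorem~\ref{th:an}).
\item We give one method that attains an explicit R-order $\kappa(E)$ on every instance with Puiseux exponents in a set $E$, without knowing $E$ (Theorem~\ref{th:up}). For every $E$, this order is optimal over general closed convex sets (Theorem~\ref{th:low}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Guaranteed R-order per subproblem. Here $\gamma\in(0,1]$ is an order of semismoothness of $\varphi$ at $\lambda^*$; no value of $\gamma$ is given in \cite{MMS} for the last three rows.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\hline
Assumption at $\lambda^*$ & \cite{MMS} & Algorithm~\ref{alg}\\ \hline
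nondegeneracy and singleton $\partial\varphi(\lambda^*)$ & $1.618$ & $1+\sqrt2\approx2.414$\\
nondegeneracy & $1.260$ & $1+\sqrt2\approx2.414$\\
strict complementarity, or quadratic growth and uniqueness & $(1+\gamma)^{1/3}$ & $>p_1\approx1.618$\\
quadratic growth & $(1+\gamma)^{1/3}$ & $>p_{1/2}\approx1.366$\\
none & $(1+\gamma)^{1/3}$ & $>p_\gamma$\\ \hline
\end{tabular}
\end{table}

The method uses the fact that a subproblem returns $\|X(\lambda)\|_*$ along with $\varphi(\lambda)$. Model function methods for the discrepancy principle use the same information \cite{KZ,JZZ}. For smooth univariate minimization, the limiting order $1+\sqrt2$ of Hermite interpolation is classical \cite{Tamir,BB}. Hermite steps also appear in recent work on concave root finding \cite{RF}, where, unlike here, the derivative of the function is available. What is new in our method is its treatment of roots at which $\varphi$ has a kink or fractional powers, together with the matching lower bound. All rates assume exact solutions of the subproblems.

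Section~2 collects tools. Section~3 studies the functions $\psi$ and $\varphi$. Section~4 presents the method, its order and the lower bound, and Section~5 lists open questions.

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\Pi_C$ for the projection onto $C$, and $\Upsilon(b\mid C):=\inf\{\lambda\ge0\mid b\in\lambda C\}$. The symmetric $r\times r$ matrices form $\bS^r$, and $W_+$ is the projection of $W$ onto the positive semidefinite cone. The unit vectors are $e_i$, and $\bN=\{0,1,2,\dots\}$.

\section{Preliminaries}

Let $F$ be a locally Lipschitz function of one variable. Its Clarke generalized Jacobian $\partial F(x)$ is the convex hull of the limits of $F'$ along sequences of differentiable points tending to $x$. We call $F$ $\gamma$-order semismooth at $x$ if it is directionally differentiable at $x$ and $Vt-F'(x;t)=O(|t|^{1+\gamma})$ for $V\in\partial F(x+t)$ as $t\to0$. Strong semismoothness is the case $\gamma=1$.

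By Puiseux's theorem \cite{BCR}, a bounded semialgebraic function of $t>0$ agrees, for small $t$, with a convergent power series in $t^{1/q}$ for some integer $q\ge1$. The series may be differentiated termwise. Thus, if $F$ is also semialgebraic, then $F'(x\pm t)$ has limits $d^\pm$ as $t\downarrow0$, $\partial F(x)=\operatorname{conv}\{d^-,d^+\}$, and
\begin{equation}\label{eq:sschar}
F\text{ is $\gamma$-order semismooth at }x\iff F'(x\pm t)=d^\pm+O(t^\gamma).
\end{equation}

\begin{definition}
Let $\lambda^1,\lambda^2,\dots$ be all the parameters at which a method solves a subproblem, and let $\varepsilon_N:=\min\{1,\min_{i\le N}|\lambda^i-\lambda^*|\}$. The R-order of the run is $\liminf_{N\to\infty}(\log(1/\varepsilon_N))^{1/N}$. It is $+\infty$ if $\lambda^*$ is hit.
\end{definition}

\begin{proposition}[{\cite[Sect.~3.3]{MMS}, after \cite{PQS,LSY}}]\label{prop:sec}
Let $\varphi$ be $\gamma$-order semismooth at $\lambda^*$. Started at two distinct points close to $\lambda^*$, the secant method for \eqref{eq:une} converges, and $|\lambda^{k+3}-\lambda^*|=O(|\lambda^k-\lambda^*|^{1+\gamma})$. If $\partial\varphi(\lambda^*)$ is a singleton, it converges Q-superlinearly with R-order at least $p_\gamma$.
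\end{proposition}

By Descartes' rule of signs, a nonzero combination of $N$ distinct powers of $x$ has at most $N-1$ positive zeros, counted with multiplicity. Hermite interpolation by such powers at positive nodes is therefore uniquely solvable. The next estimate drives both our upper and our lower bound.

\begin{lemma}\label{lm:muntz}
Let $0=\beta_0<\dots<\beta_N$ lie in $q^{-1}\bN$ with $\beta_i-\beta_{i-1}\le\bar\beta$, and let $0<x_1\le\dots\le x_N$. Let $\omega(x)=\sum_{j=0}^Nc_jx^{\beta_j}$, $c_N=1$, vanish at $x_1,\dots,x_N$ with multiplicity. With $\Theta:=(2q\bar\beta)^{N^2}$,
\[
\Theta^{-1}\prod_{i>j}x_i^{\beta_i-\beta_{i-1}}\le|c_j|\le\Theta\prod_{i>j}x_i^{\beta_i-\beta_{i-1}},\qquad j=0,\dots,N.
\]
\end{lemma}
\begin{proof}
For integers $0\le n_1<\dots<n_N$, the quotient $\sigma(u)=\det(u_i^{n_l})/\prod_{i<l}(u_l-u_i)$ is a Schur polynomial. Khare and Tao \cite[Proposition~3.1]{KT} show that
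\[
1\le\frac{\sigma(u)}{\prod_iu_i^{n_i-i+1}}\le\prod_{i<l}\frac{n_l-n_i}{l-i}\qquad\text{for }0<u_1\le\dots\le u_N.
\]
Put $u_i=x_i^{1/q}$, and let $\sigma_j$ belong to the list $q\beta_0,\dots,q\beta_N$ with $q\beta_j$ removed. Cramer's rule gives $|c_j|=\sigma_j(u)/\sigma_N(u)$ for distinct nodes, and this passes to the limit when nodes merge. Consecutive entries of each list differ by at most $2q\bar\beta$, so the upper constant above is at most $\Theta$. The quotient of the two comparison monomials is $\prod_{i>j}x_i^{\beta_i-\beta_{i-1}}$.
\end{proof}

\section{The value function of the level set method for \eqref{CP}}

We first treat a general convex set. We then turn to $C=Q$, without and with nondegeneracy.

\subsection{The Clarke generalized Jacobian $\partial\psi(\lambda)$}\label{sec:jac}

Let $C\subset\bR^p$ be closed and convex with $0\in C$ and $0<\Upsilon(b\mid C)<\infty$. We work with $\mu=1/\lambda$ and set $\umu:=1/\Upsilon(b\mid C)$,
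\[
D(\mu):=\dist(\mu b,C),\qquad G(c):=\max_{z\in C}\{\langle c,z\rangle-\tfrac12\|z\|^2\},\qquad h(\mu):=G(\mu b)/\mu .
\]
The function $G$ is convex with $\nabla G=\Pi_C$. For $y:=\Pi_{\lambda C}(b)$ we have $\Pi_C(\mu b)=\mu y$, and hence
\begin{equation}\label{eq:h}
h(\mu)=\mu\langle b,y\rangle-\frac\mu2\|y\|^2=\frac{\mu^2\|b\|^2-D(\mu)^2}{2\mu},\qquad h'(\mu)=\frac12\psi(1/\mu)^2 .
\end{equation}
In particular, $D$ and $\|b\|$ determine $\psi$. Moreover,
\begin{equation}\label{eq:D}
D\ge0\text{ vanishes exactly on }[0,\umu],\quad\text{and } D\text{ and }\|b\|^2\mu^2-D^2\text{ are convex on }[0,\infty).
\end{equation}
For any $D$ with \eqref{eq:D}, both $D^2$ and $\|b\|^2\mu^2-D^2$ are convex, so $D^2$ has a Lipschitz derivative. On $(\umu,\infty)$ the derivative $D'$ is therefore positive and locally Lipschitz, and
\begin{equation}\label{eq:DD}
0\le DD''\le\|b\|^2-(D')^2\quad\text{wherever $D''$ exists}.
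\end{equation}

\begin{theorem}\label{th:jac}
For every $\lambda\in(0,\Upsilon(b\mid C))$ we have $\langle y,b-y\rangle>0$ and
\begin{equation}\label{eq:jac}
\partial\psi(\lambda)=\frac1{\lambda\|y\|}\left(\frac{\langle y,b-y\rangle^2}{\|b-y\|^2}+D(\mu)\,\partial D'(\mu)\right)\subset(0,\infty).
\end{equation}
\end{theorem}
\begin{proof}
From $D=\mu\|b-y\|$ and $D'=\langle b,b-y\rangle/\|b-y\|$ we get
$\mu D'-D=\mu\langle y,b-y\rangle/\|b-y\|$.
Convexity and $D(\umu)=0$ give $\mu D'-D\ge\umu D'>0$. This proves the first claim and shows that $y\neq0$. By \eqref{eq:h},
\[
\psi(1/\mu)^2=\|b\|^2-2DD'/\mu+D^2/\mu^2 .
\]
So $\psi$ is differentiable at $\lambda$ exactly when $D'$ is differentiable at $\mu$, and then
$\psi\psi'=(\mu D'-D)^2/\mu+\mu DD''$.
Taking limits and convex hulls gives the identity in \eqref{eq:jac}, and \eqref{eq:DD} gives the inclusion.
\end{proof}

Inserting the two sides of \eqref{eq:DD} into \eqref{eq:jac} gives the two bounds of \cite[Theorem~1]{MMS}. The next theorem shows that $\psi$ obeys no restriction beyond \eqref{eq:D}. It will supply the hard instances in Section~\ref{sec:low}.

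\begin{theorem}\label{th:conv}
Let $b=(\beta,0)$ with $\beta>0$, let $\umu>0$, and let $D$ be any function satisfying \eqref{eq:D}. Then $D(\mu)=\dist(\mu b,C)$ for a closed convex set $C\subset\bR^2$ containing $0$. The set can be chosen so that $\Pi_C(\mu b)$ is a fixed function of $\beta,\mu,D(\mu),D'(\mu)$ for all $\mu>\umu$.
\end{theorem}
\begin{proof}
By scaling, let $\beta=1$. On $(\umu,\infty)$, \eqref{eq:DD} shows that $\xi:=1-(D')^2$ is nonnegative and satisfies $|\xi'|\le2\xi/D$ a.e. By Gronwall's inequality, $\xi$ vanishes either everywhere or nowhere. In both cases $\theta:=\arccos D'\in[0,\pi/2)$ is locally Lipschitz and nonincreasing, and \eqref{eq:DD} gives $\sin\theta+D\theta'\ge0$ a.e. Define
\[
a(\mu):=(\cos\theta(\mu),-\sin\theta(\mu)),\qquad z(\mu):=\mu b-D(\mu)a(\mu),
\]
and let $C$ be the closed convex hull of $0$ and the points $z(\mu)$, $\mu>\umu$. Differentiation gives $z'=(\sin\theta+D\theta')(\sin\theta,\cos\theta)$. For fixed $\nu>\umu$, the product $\langle a(\nu),z'(\mu)\rangle$ is thus a nonnegative multiple of $\sin(\theta(\mu)-\theta(\nu))$. Hence $\langle a(\nu),z(\mu)\rangle$ is maximal at $\mu=\nu$. The maximum is positive, because $z(\mu)\to\umu b$ as $\mu\downarrow\umu$. So $a(\nu)$ is normal to $C$ at $z(\nu)$, which means that $\Pi_C(\nu b)=z(\nu)$ and $\dist(\nu b,C)=D(\nu)$. Finally, $C$ contains the segment from $0$ to $\umu b$.
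\end{proof}

\subsection{Semismoothness of $\varphi(\lambda)$ without nondegeneracy}

For the rest of this section $C=Q$. Put $\mu^*:=1/\lambda^*$, $\bar z:=\Pi_Q(\mu^*b)$ and $w:=\mu^*b-\bar z$. Then $\|\cA^*\bar z\|_2=1$. Let the singular value $1$ of $\cA^*\bar z$ have multiplicity $r$ and orthonormal singular vectors $U\in\bR^{m\times r}$, $V\in\bR^{n\times r}$. Define
\[
\cB_0S:=\cA(USV^T)\quad(S\in\bS^r),\qquad\Omega:=\{S\succeq0\mid\cB_0S=w\}.
\]
Since $\tr S=\langle\bar z,\cB_0S\rangle$, the set $\Omega$ is compact. By the optimality conditions, the minimizers of $f_{\lambda^*}$ form the set $\lambda^*U\Omega V^T$. We consider three conditions.
\begin{itemize}
\item[(ND)] Constraint nondegeneracy: $\cB_0$ is injective.
\item[(SC)] Strict complementarity: $\Omega$ contains a positive definite matrix.
\item[(QG)] Quadratic growth: for some $c>0$, $f_{\lambda^*}(X)\ge\min f_{\lambda^*}+c\dist(X,\lambda^*U\Omega V^T)^2$ in a neighborhood of $\lambda^*U\Omega V^T$.
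\end{itemize}
Condition (ND) is the nondegeneracy condition of \cite{MMS}, as one sees by taking orthogonal complements: the normal cone of $\operatorname{epi}\|\cdot\|_2$ at $(1,\cA^*\bar z)$ spans $\{(-\tr S,USV^T)\mid S\in\bS^r\}$.

We use the semidefinite form of the problem. Let $P_{12}$ be the upper right $m\times n$ block of $P\in\bS^{m+n}$, and let $\cB P:=2\cA P_{12}$. Since $\|X\|_*=\min\{\tr P\mid P\succeq0,\ 2P_{12}=X\}$ \cite{RFP}, duality gives
\begin{equation}\label{eq:sdp}
G(c)=\min_X\ \|X\|_*+\tfrac12\|\cA X-c\|^2=\min_{P\succeq0}\ \tr P+\tfrac12\|\cB P-c\|^2 .
\end{equation}
The matrix $\Gamma:=I-\cB^*\bar z$ is positive semidefinite, and the columns of $\frac1{\sqrt2}\binom UV$ span its kernel. In an orthonormal basis that starts with these columns,
\[
\Gamma=\diag(0,\Lambda),\quad\Lambda\succ0,\qquad P=\begin{pmatrix}S&R\\R^T&Y\end{pmatrix}=:[S,R,Y],\qquad\cB P=\cB_0S+\cB_1R+\cB_2Y .
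\]
Note that $P\succeq0$ implies $\|R\|^2\le\tr S\,\tr Y$. Expanding the square gives, for $d\in\bR^p$,
\begin{equation}\label{eq:id}
\tr P+\tfrac12\|\cB P-\mu^*b-td\|^2=G(\mu^*b)+t\langle\bar z,d\rangle+\langle\Lambda,Y\rangle+\tfrac12\|\cB P-w-td\|^2 .
\end{equation}

The following lemma is essentially known (see \cite{ZS} for the case (SC)); we include the short proof.

\begin{lemma}\label{lm:eb}
Each of (ND) and (SC) implies (QG). Moreover, (QG) holds if and only if there is $c_0$ with
\begin{equation}\label{eq:eb}
\dist(S,\Omega)\le c_0\|\cB_0S-w\|\qquad\text{for all }S\succeq0 .
\end{equation}
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:eb} scale linearly along the segment from $\Pi_\Omega(S)$ to $S$, so it suffices to have \eqref{eq:eb} near $\Omega$. By \eqref{eq:id}, $f_{\lambda^*}(\lambda^*USV^T)-\min f_{\lambda^*}=\frac12(\lambda^*)^2\|\cB_0S-w\|^2$ for $S\succeq0$. Thus (QG) implies \eqref{eq:eb}.

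Conversely, let $X$ range over a bounded set, and let $f_{\lambda^*}(\lambda^*X)-\min f_{\lambda^*}=\epsilon^2$. Choose $P\succeq0$ with $2P_{12}=X$ and $\tr P=\|X\|_*$. By \eqref{eq:id}, $Y=O(\epsilon^2)$, hence $R=O(\epsilon)$ and $\cB_0S-w=O(\epsilon)$. Now \eqref{eq:eb} gives $\dist(X,U\Omega V^T)=O(\epsilon)$.

Under (ND), \eqref{eq:eb} is immediate. Under (SC), let $S^\circ\in\Omega$ be positive definite, $F:=\cB_0^\dagger(\cB_0S-w)$ and $\epsilon:=\|F\|/\lambda_{\min}(S^\circ)$. Then $(S-F+\epsilon S^\circ)/(1+\epsilon)$ lies in $\Omega$ and is within $O(\|F\|)$ of $S$ for bounded $S\succeq0$.
\end{proof}

Instead of the projection $\Pi_Q$, we expand the optimal value $G$. For $d\in\{b,-b\}$ and $t>0$, let
\[
v_d(t):=t^{-2}\bigl(G(\mu^*b+td)-G(\mu^*b)-t\langle\bar z,d\rangle\bigr)\in[0,\tfrac12\|b\|^2].
\]
By \eqref{eq:h}, $\varphi'(1/\mu)$ is an affine function of $\frac{d^2}{d\mu^2}G(\mu b)$, with nonzero slope and with coefficients that are locally Lipschitz in $\mu$. At $\mu^*\pm t$ this second derivative equals $(t^2v_{\pm b}(t))''$. Since $v_d$ has a Puiseux series, \eqref{eq:sschar} shows that, for $\gamma\in(0,1]$,
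\begin{equation}\label{eq:transfer}
\varphi\text{ is $\gamma$-order semismooth at }\lambda^*\iff v_d(t)=v_d(0+)+O(t^\gamma)\text{ for }d=\pm b .
\end{equation}
Likewise, $\partial\varphi(\lambda^*)$ is a singleton if $v_b(0+)=v_{-b}(0+)$.

For $S\succeq0$, define a positive semidefinite matrix $H(S)\in\bS^p$, linear in $S$, and a function $J$ by
\[
\langle\zeta,H(S)\zeta\rangle:=\tfrac12\tr\bigl((\cB_1^*\zeta)^TS(\cB_1^*\zeta)\Lambda^{-1}\bigr),\qquad J(S,a):=\tfrac12\langle a,(I+H(S))^{-1}a\rangle .
\]
The point of this definition is that $J$ is Lipschitz on bounded sets, even where $S$ is singular. Call a family $S_t\succeq0$ \emph{admissible} if $u_t:=(\cB_0S_t-w)/t$ stays bounded as $t\downarrow0$. Then $S_t$ is bounded too, because $\tr S_t=\langle\bar z,\cB_0S_t\rangle$.

\begin{lemma}\label{lm:red}
Every admissible family satisfies $v_d(t)\le J(S_t,d-u_t)+O(t)$, and some admissible family satisfies $v_d(t)\ge J(S_t,d-u_t)-O(t)$.
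\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:J}
J(S,a)=\min_{R,Y}\bigl\{\langle\Lambda,Y\rangle+\tfrac12\|a-\cB_1R\|^2\ \big|\ [S,R,Y]\succeq0\bigr\}.
\end{equation}
Let $\zeta:=(I+H(S))^{-1}a$ and $L:=\frac12(\cB_1^*\zeta)\Lambda^{-1}$. Feasibility implies $Y\succeq L^TR+R^TL-L^TSL$, and so
$\langle\Lambda,Y\rangle\ge\langle\zeta,\cB_1R\rangle-\frac12\langle\zeta,H(S)\zeta\rangle$.
Also $\frac12\|a-\cB_1R\|^2\ge\langle\zeta,a-\cB_1R\rangle-\frac12\|\zeta\|^2$. The two right-hand sides add up to $J(S,a)$. Both inequalities are equalities for $R=SL$ and $Y=L^TSL$, because $\cB_1(SL)=H(S)\zeta$. This proves \eqref{eq:J}, with a minimizer that is bounded when $(S,a)$ is.

Writing $P=[S,tR,t^2Y]$ in \eqref{eq:sdp} and \eqref{eq:id}, we obtain
\begin{equation}\label{eq:v}
v_d(t)=\min_{[S,R,Y]\succeq0}\ \langle\Lambda,Y\rangle+\tfrac12\bigl\|d-(\cB_0S-w)/t-\cB_1R-t\cB_2Y\bigr\|^2 .
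\end{equation}
Inserting $S_t$ and the minimizer of \eqref{eq:J} for $a=d-u_t$ gives the first claim. For the second, take a minimizer $(S_t,R_t,Y_t)$ of \eqref{eq:v}. Then $\tr S_t\le G(\mu^*b+td)$ and $\langle\Lambda,Y_t\rangle\le\frac12\|b\|^2$. So $S_t$, $Y_t$ and $R_t$ are bounded, and by \eqref{eq:v} so is $u_t$. Dropping $t\cB_2Y_t$ changes the value by $O(t)$, and \eqref{eq:J} applies.
\end{proof}

Second-order expansions of optimal values with remainder $o(t^2)$ are classical \cite{BS}. By \eqref{eq:transfer}, we need the rate of the remainder.

\begin{theorem}\label{th:ss}
The following statements hold at $\lambda^*$.
\begin{enumerate}[(i)]
\item Under (QG), $\varphi$ is $\frac12$-order semismooth.
\item If (QG) holds and $f_{\lambda^*}$ has a unique minimizer, $\varphi$ is strongly semismooth.
\item Under (SC), $\varphi$ is strongly semismooth and $\partial\varphi(\lambda^*)$ is a singleton.
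\end{enumerate}
\end{theorem}
\begin{proof}
In all three cases \eqref{eq:eb} holds. Fix $d\in\{b,-b\}$, let $K$ be the closure of $\{(\cB_0S-w)/t\mid S\succeq0,\ t>0\}$, and put
\[
\bar v_d:=\min\{J(S,d-u)\mid S\in\Omega,\ u\in K\}.
\]
The minimum is attained at some $(\bar S,\bar u)$, since $\Omega$ is compact and $J(S,\cdot)$ is coercive uniformly on $\Omega$. Any admissible family has $u_t\in K$ and, by \eqref{eq:eb}, $\dist(S_t,\Omega)=O(t)$. Lemma~\ref{lm:red} therefore gives $v_d(t)\ge\bar v_d-O(t)$.

For the upper bound, let $S^\circ\in\Omega$ have maximal rank. Its kernel $\mathcal N$ lies in the kernel of every element of $\Omega$. Let $P_{\mathcal N}$ be the orthogonal projector onto $\mathcal N$. Write $\bar u=\lim_j(\cB_0S_j-w)/t_j$ with $S_j\succeq0$ and $t_j>0$. By \eqref{eq:eb}, the matrices $(S_j-\Pi_\Omega(S_j))/t_j$ are bounded. A cluster point $F$ satisfies $\cB_0F=\bar u$ and $x^TFx\ge0$ for $x\in\mathcal N$.

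Let $\sigma$ be the smallest positive eigenvalue of $S^\circ$, and let $c:=2(1+\|F\|)^2/\sigma$. For $ct\le\epsilon\le1$ define
\[
S_t:=(1-\epsilon)\bar S+\epsilon S^\circ+tF+ct^2\epsilon^{-1}P_{\mathcal N}.
\]
For $x=x_1+x_2$ with $x_1\in\mathcal N^\perp$ and $x_2\in\mathcal N$,
\[
x^TS_tx\ge\tfrac12\epsilon\sigma\|x_1\|^2-2t\|F\|\|x_1\|\|x_2\|+ct^2\epsilon^{-1}\|x_2\|^2\ge0 .
\]
Moreover, $u_t=\bar u+ct\epsilon^{-1}\cB_0P_{\mathcal N}$ is bounded. So the family is admissible for any such choice of $\epsilon=\epsilon(t)$, and Lemma~\ref{lm:red} yields
\[
v_d(t)\le\bar v_d+O\bigl(t+\epsilon\|S^\circ-\bar S\|+t\epsilon^{-1}\|P_{\mathcal N}\|\bigr).
\]
In case (i), take $\epsilon=\sqrt t$. In case (ii), $S^\circ=\bar S$; take $\epsilon=1$. In case (iii), $P_{\mathcal N}=0$; take $\epsilon=ct$. The orders now follow from \eqref{eq:transfer}. Under (SC), $K$ is the subspace $\operatorname{range}\cB_0$. As $J(S,\cdot)$ is even, $\bar v_b=\bar v_{-b}$, so $\partial\varphi(\lambda^*)$ is a singleton.
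\end{proof}

Combining part (iii) with Proposition~\ref{prop:sec} gives a new result for the unmodified secant method. A single condition replaces both nondegeneracy and the singleton assumption.

\begin{corollary}
Under (SC), the secant method for \eqref{eq:une} converges locally Q-superlinearly with R-order at least $(1+\sqrt5)/2$.
\end{corollary}

Two examples show that the order in (i) is sharp and that neither hypothesis in (ii) can be dropped. They share one construction. Choose $\cB_0:\bS^r\to\bR^p$ with last component zero and $\cB_0(e_1e_1^T)=e_1$, and choose $\bar z$ with $\bar z_1=\bar z_p=1$ and $\cB_0^*\bar z=I$. For $X=[X_0\ \ x]\in\bR^{r\times(r+1)}$, set
\[
\cA X:=\cB_0\bigl(\tfrac12(X_0+X_0^T)\bigr)+x_r(e_p-e_1),\qquad b:=\bar z+e_1,\qquad\varrho:=\|\bar z\|.
\]
Then $\cA^*\bar z=[I\ \ 0]$, $\lambda^*=1$ and $w=e_1$. The range of $\Gamma$ has the orthonormal basis $(e_i,-e_i)/\sqrt2$, $i\le r$, with eigenvalue $2$, and $(0,e_{r+1})$, with eigenvalue $1$. In this basis the only possibly nonzero entry of $\cB_1^*\zeta$ is $\sqrt2(\zeta_p-\zeta_1)$, in the last row and column. Thus $\langle\zeta,H(S)\zeta\rangle=S_{rr}(\zeta_p-\zeta_1)^2$, and minimizing $J$ over $a_1$ gives
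\begin{equation}\label{eq:exJ}
2J(S,a)\ge\sum_{1<i<p}a_i^2+\frac{a_p^2}{1+S_{rr}},\qquad\text{with equality if }a_1=-\frac{S_{rr}a_p}{1+S_{rr}} .
\end{equation}
Below we omit the subscript $t$ of an admissible family. Note that $u_p=0$.

\begin{example}\label{ex1}
Let $r=3$, $p=5$, $\bar z=(1,1,1,0,1)$ and
\[
\cB_0S=(S_{11}+S_{33}-2S_{12},\ 2S_{12},\ S_{22},\ 2S_{23},\ 0).
\]
Setting the second row and column of $S\succeq0$ to zero and normalizing the trace proves \eqref{eq:eb} near $\Omega$. So (QG) holds. Take $d=-b$. An admissible family has $u_3\ge0$, $S_{11}u_3\ge tu_2^2/4$ and $S_{33}=1-S_{11}+O(t)$. By \eqref{eq:exJ},
\begin{align*}
2J(S,d-u)&\ge\tfrac32+(1+u_2)^2+2u_3+\tfrac14S_{11}-O(t)\\
&\ge\tfrac32+(1+u_2)^2+|u_2|\sqrt{t/2}-O(t)\ \ge\ \tfrac32+\sqrt{t/2}-O(t).
\end{align*}
This bound is attained up to $O(t)$ by $S_{11}=\sqrt{2t}$, $S_{12}=-t/2$, $S_{22}=S_{12}^2/S_{11}$ and $S_{13}=S_{23}=0$, with $S_{33}=1-S_{11}+O(t)$ chosen to give equality in \eqref{eq:exJ}. By Lemma~\ref{lm:red}, $2v_{-b}(t)=\frac32+\sqrt{t/2}+O(t)$. So $\varphi$ is not semismooth of any order above $\frac12$.
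\end{example}

\begin{example}\label{ex2}
We use a chain of constraints of the kind found in \cite{Sturm,CMS}. Let $r\ge3$, $p=r+1$, $\bar z=e_1+e_p$ and
\[
\cB_0S=(\tr S,\ S_{22},\ S_{33}-S_{12},\ \dots,\ S_{rr}-S_{1,r-1},\ 0).
\]
Then $\Omega=\{e_1e_1^T\}$, so the minimizer is unique. Take $d=b$, $\theta:=2^{2-r}$ and $\gamma:=2\theta/(2-\theta)=2/(2^{r-1}-1)<1$. For an admissible family let $\xi:=\|(u_2,\dots,u_r)\|$. From $S_{22}\le t\xi$ and $S_{ii}\le t\xi+\sqrt{S_{11}S_{i-1,i-1}}$ we get $S_{rr}=O((t\xi)^\theta)$. Hence, by \eqref{eq:exJ},
\[
2J(S,d-u)-1\ge\xi^2-O((t\xi)^\theta)\ge-O(t^\gamma).
\]
Conversely, let $\xi=\epsilon t^{\gamma/2}$, $x_1=\frac12$, $x_2=\sqrt{t\xi}$ and $x_i=\sqrt{x_{i-1}/2}$ for $3\le i\le r$. Take $S=xx^T+\beta e_1e_1^T$, with $\beta=\frac34+o(1)$ chosen to give equality in \eqref{eq:exJ}. Then $2J-1\le(\epsilon^2-c\epsilon^\theta)t^\gamma$ for small $t$, with $c>0$ independent of $\epsilon$. The coefficient is negative for small $\epsilon$. So $\frac12-v_b(t)$ has exact order $t^\gamma$, and $\varphi$ is not semismooth of any order above $2/(2^{r-1}-1)$.
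\end{example}

\subsection{One-sided analyticity of $\varphi(\lambda)$ under nondegeneracy}

Under (ND) the value function may have a kink at $\lambda^*$, but no fractional power can occur. The argument is a one-sided analogue of the inverse mapping theorem for arc-analytic maps of Fukui, Kurdyka and Paunescu \cite{FKP}.

\begin{theorem}\label{th:an}
Under (ND), each of $\varphi(\lambda^*+t)$ and $\varphi(\lambda^*-t)$ is a convergent power series in $t$ for small $t\ge0$.
\end{theorem}
\begin{proof}
Consider the Lipschitz semialgebraic map $\Phi(W):=\cB^*\cB W_++W-W_+$ on $\bS^{m+n}$. If $\Phi(W)=\cB^*c-I$, then $W_+$ satisfies the optimality conditions of \eqref{eq:sdp}, and $\Pi_Q(c)=c-\cB W_+$. For $c=\mu^*b$ one solution is $\bar W:=[\bar S,0,0]-\Gamma$, where $\Omega=\{\bar S\}$.

We claim that $\Phi$ is bi-Lipschitz near $\bar W$. Otherwise there are $W_j\ne W_j'$, both tending to $\bar W$, with $\Phi(W_j)-\Phi(W_j')=o(\|W_j-W_j'\|)$. Write $W_j=P_j-\Gamma_j$ with $P_j=(W_j)_+$, and likewise for $W_j'$. Along a subsequence,
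\[
(P_j-P_j',\ \Gamma_j-\Gamma_j')/\|W_j-W_j'\|\to(\dot P,\dot\Gamma)\ne0 .
\]
Then $\cB^*\cB\dot P=\dot\Gamma$ and $\langle\dot P,\dot\Gamma\rangle\le0$, so $\cB\dot P=0$ and $\dot\Gamma=0$. The identity $(P_j-P_j')\Gamma_j+P_j'(\Gamma_j-\Gamma_j')=0$ now gives $\dot P\Gamma=0$. Thus $\dot P=[S,0,0]$ with $\cB_0S=0$, and (ND) forces $\dot P=0$. This contradiction proves the claim.

By invariance of domain, $W(t):=\Phi^{-1}(\cB^*(\mu^*b+td)-I)$ is defined for $d=\pm b$ and small $t\ge0$. It is continuous and semialgebraic. Suppose that its Puiseux series has a first noninteger exponent $\beta$, so that $W(t)=W^0(t)+t^\beta W^1+o(t^\beta)$ with $W^0$ a polynomial and $W^1\neq0$. By the claim, $\|\Phi(W^0(t))-\Phi(W(t))\|$ has exact order $t^\beta$.

By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, the symmetric matrix $W^0(t)$ has eigenvalues and orthonormal eigenvectors that are analytic in $t$. Each eigenvalue has constant sign for small $t>0$, so $W^0(t)_+$ is a convergent power series for small $t\ge0$. As $\Phi(W(t))$ is affine in $t$, the difference $\Phi(W^0(t))-\Phi(W(t))$ is a power series too, and cannot have noninteger order. Hence $W(t)$ is a power series. By Rellich's theorem again, so are $W(t)_+$ and $\Pi_Q((\mu^*\pm t)b)$. The result follows from $\varphi(1/\mu)=\|\Pi_Q(\mu b)\|/\mu$ and $\bar z\ne0$.
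\end{proof}

\section{A level set method with Hermite iterations for \eqref{CP}}

We return to a general set $C$ as in Section~\ref{sec:jac}, and we assume that $\psi(\lambda)=\varrho$ has a root $\lambda^*=1/\mu^*\in(0,\Upsilon(b\mid C))$. Solving a subproblem means computing $y=\Pi_{\lambda C}(b)$.

\subsection{A Hermite step for the univariate equation \eqref{eq:une}}

The subproblem at $\lambda=1/\mu$ provides two numbers,
\[
s(\mu):=\tfrac12(\varrho^2-\|y\|^2)=\tfrac12\varrho^2-h'(\mu),\qquad\tau(\mu):=\mu\langle y,b-y\rangle=h(\mu)-\mu h'(\mu).
\]
For $C=Q$, $\tau(\mu)=\|X(\lambda)\|_*$, and $s(\mu)\ge0$ means that $X(\lambda)$ is feasible for \eqref{CP}. By Theorem~\ref{th:jac}, $s$ is increasing and locally bi-Lipschitz on $(\umu,\infty)$. Also $\tau'=\mu s'$ a.e. The function $T:=\tau\circ s^{-1}$, which reparametrizes the Pareto curve of \cite{BF}, therefore satisfies
\[
T(s(\mu))=\tau(\mu),\qquad T'(s(\mu))=\mu,\qquad T'(0)=\mu^* .
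\]
Each subproblem thus yields a value and a derivative of $T$. Any singularity of $\psi$ at the unknown root now sits at the known point $s=0$.

\begin{definition}
An \emph{exponent set} is an infinite set $E=\{\alpha_0<\alpha_1<\cdots\}\subset q^{-1}\bN$, for some integer $q\ge1$, with $(\alpha_0,\alpha_1,\alpha_2)=(0,1,2)$ and with bounded gaps $\alpha_{j+1}-\alpha_j$. An instance is of \emph{type} $E$ if $T(s)=\sum_ja_js^{\alpha_j}$, with a convergent series, for small $s\ge0$. We denote by $\kappa(E)$ the unique root $\kappa>1$ of
\begin{equation}\label{eq:kappa}
\kappa=1+\sum_{j\ge1}\nu_j\kappa^{-j},\qquad\nu_j:=\alpha_{2j+2}-\alpha_{2j}.
\end{equation}
\end{definition}

A \emph{model} with memory $M\ge2$ is an increasing list $\alpha=(\alpha_0,\dots,\alpha_{2M})$ of rationals that starts with $0,1,2$. Suppose we have data $s_i=s(\mu_i)$ and $\tau_i=\tau(\mu_i)$ with $0<s_k<\dots<s_{k-M+1}$. Take the combination of $s^{\alpha_0},\dots,s^{\alpha_{2M-1}}$ that has value $\tau_i$ and derivative $\mu_i$ at these $M$ nodes. Let $\widehat\mu_k(\alpha)$ be its coefficient of $s$, and put
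\[
\delta_k(\alpha):=s_k\prod_{j=1}^{M-1}s_{k-j}^{\alpha_{2j+2}-\alpha_{2j}} .
\]
For the model $(0,1,2,3,4)$ we have $\delta_k=s_ks_{k-1}^2$, and $\widehat\mu_k$ is a secant step with one correction term:
\begin{equation}\label{eq:cubic}
\widehat\mu_k=\mu_k-\frac{\mu_k-\mu_{k-1}}{s_k-s_{k-1}}\,s_k+\frac{6s_ks_{k-1}}{(s_k-s_{k-1})^2}\left(\frac{\mu_k+\mu_{k-1}}2-\frac{\tau_k-\tau_{k-1}}{s_k-s_{k-1}}\right).
\end{equation}

\begin{lemma}\label{lm:err}
Let the instance be of type $E$, and let $\alpha$ consist of the first $2M+1$ elements of $E$. There is $c_1$ such that $|\widehat\mu_k(\alpha)-\mu^*|\le c_1\delta_k(\alpha)$ whenever $s_{k-M+1}$ is small enough.
\end{lemma}
\begin{proof}
The interpolation is linear and may be applied termwise to the series of $T$. It reproduces the terms with $j<2M$, and $a_1=\mu^*$. For $j\ge2M$, the interpolation error of $s^{\alpha_j}$ is the function $\omega$ of Lemma~\ref{lm:muntz} for the exponents $\alpha_0,\dots,\alpha_{2M-1},\alpha_j$, with each node listed twice. The bound on its coefficient of $s$ gives
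\[
|\widehat\mu_k(\alpha)-\mu^*|\le\delta_k(\alpha)\sum_{j\ge2M}|a_j|(2q\alpha_j)^{4M^2}s_{k-M+1}^{\alpha_j-\alpha_{2M}} .
\]
The sum is bounded for small $s_{k-M+1}$, since a polynomial factor does not change the radius of convergence.
\end{proof}

\subsection{The method and its order of convergence}

Algorithm~\ref{alg} adds two devices to the Hermite step. The shift $k\delta_k$ slightly exceeds the interpolation error. It keeps the iterates on the feasible side of the root, so a kink does no harm. The counters $r_i$ limit the number of subproblems wasted on wrong models, in the spirit of universal search \cite{Levin}. A starting point can be found by doubling $\mu$.

\begin{algorithm}[h]
\caption{A level set method with Hermite iterations}\label{alg}
\begin{algorithmic}[1]
\Require A finite or infinite list of models $\alpha^1,\alpha^2,\dots$, counters $r_i=0$, and $\mu_1$ with $s(\mu_1)>0$.
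\For{$k=1,2,\dots$}
\State Select the models $\alpha^i$ with memory at most $k$ and $i+r_i\le\log_2k$.
\For{each selected $\alpha^i$, in order of increasing $\delta_k(\alpha^i)$, until one is accepted}
\State Set $\mu=\widehat\mu_k(\alpha^i)+k\delta_k(\alpha^i)$. If $\mu>\umu$, solve the subproblem at $\lambda=1/\mu$.
\State If $\mu>\umu$ and $0\le s(\mu)\le\min\{k^2\delta_k(\alpha^i),s_k/2\}$, accept and set $\mu_{k+1}=\mu$.
\State Otherwise increase $r_i$ by one.
\EndFor
\State If none was accepted, bisect $[\umu,\mu_k]$ for the root of $s$ until a point $\mu_{k+1}$ with $0\le s(\mu_{k+1})\le s_k/2$ is found.
\State Stop if $s_{k+1}=0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
Algorithm~\ref{alg} either stops at $\mu^*$ or generates $\mu_k\downarrow\mu^*$. If the instance is of type $E$ and the list contains all models that are initial segments of $E$, then the R-order is at least $\kappa(E)$. In particular, one fixed enumeration of all models gives this order for every $E$.
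\end{theorem}
\begin{proof}
Each iteration is finite and $0\le s_{k+1}\le s_k/2$, which proves the first claim. Assume that the run is infinite, and fix $\kappa\in(1,\kappa(E))$. By \eqref{eq:kappa} there are $M\ge2$ and $\eta\in(0,1)$ with
\begin{equation}\label{eq:keta}
\kappa\le1-\eta+\sum_{j=1}^{M-1}\nu_j\kappa^{-j}.
\end{equation}
Let $\alpha$ be the initial segment of $E$ with memory $M$, and let $\delta_k=\delta_k(\alpha)$. For large $k$, Lemma~\ref{lm:err} shows that its trial point satisfies
\[
0<(k-c_1)\delta_k\le\mu-\mu^*\le(k+c_1)\delta_k .
\]
Since $s$ is increasing and locally Lipschitz, and $\delta_k/s_k\to0$ at least geometrically, we get $0<s(\mu)\le k^2\delta_k\le s_k/2$ for large $k$. From some iteration on, $\alpha$ is therefore accepted whenever it is tried. Its counter stays bounded, so it is selected in all late iterations. In those iterations bisection is not used, and the accepted model is $\alpha$ or one tried before it. Hence $s_{k+1}\le k^2\delta_k$.

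Put $A_k:=\log(1/s_k)$. As $A_k$ grows at least linearly, $2\log k\le\eta A_k$ for large $k$, and so
\[
A_{k+1}\ge(1-\eta)A_k+\sum_{j=1}^{M-1}\nu_jA_{k-j}.
\]
Induction with \eqref{eq:keta} gives $A_k\ge c\kappa^k$ for some $c>0$ and all large $k$.

It remains to count subproblems. Up to iteration $k$, at most $\log_2k$ models have been tried, and each was rejected at most $\log_2k$ times. So at most $k+(\log_2k)^2+O(1)$ subproblems have been solved. Since $|1/\mu_k-\lambda^*|=O(s_k)$, the R-order is at least $\kappa$. Now let $\kappa\uparrow\kappa(E)$.
\end{proof}

\begin{corollary}\label{cor:nn}
Apply Algorithm~\ref{alg} to \eqref{CP} with an enumeration of all models.
\begin{enumerate}[(i)]
\item The R-order is at least $1+\sqrt{2/q}$, where $q$ is a common denominator of the Puiseux exponents of $T$ at $0+$.
\item Under (ND), the R-order is at least $1+\sqrt2$.
\item If $\varphi$ is $\gamma$-order semismooth at $\lambda^*$ with $\gamma\in(0,1]$, the R-order exceeds $p_\gamma$. It thus exceeds $(1+\sqrt3)/2$ under (QG), and $(1+\sqrt5)/2$ in cases (ii) and (iii) of Theorem~\ref{th:ss}.
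\end{enumerate}
\end{corollary}
\begin{proof}
The function $T$ is semialgebraic and $T'$ is locally Lipschitz. So the instance is of type $\{0,1\}\cup(2+q^{-1}\bN)$, for which \eqref{eq:kappa} reads $(\kappa-1)^2=2/q$. This is (i). Under (ND), Theorems~\ref{th:an} and~\ref{th:jac} show that $s(\mu^*+t)$ is a power series in $t\ge0$ with positive linear coefficient. Its inverse $T'$ is then a power series, so we may take $q=1$.

In (iii), $s(\mu^*+t)=at+O(t^{1+\gamma})$ with $a>0$, whence $T'(s)=\mu^*+s/a+O(s^{1+\gamma})$. The instance is of type $E=\{0,1,2\}\cup(q^{-1}\bN\cap[2+\gamma,\infty))$. Here $\nu_1>\gamma$, and comparing \eqref{eq:kappa} with $p_\gamma=1+\gamma/p_\gamma$ gives $\kappa(E)>p_\gamma$.
\end{proof}

\begin{remark}
Under (ND) no search over models is needed to beat the secant method. With the single model $(0,1,\dots,2M)$, each late iteration solves one subproblem. The proof of Theorem~\ref{th:up} then gives as R-order the root of $\kappa=1+2\sum_{j=1}^{M-1}\kappa^{-j}$. This is $2$ for the step \eqref{eq:cubic}, about $2.27$ for $M=3$, and about $2.36$ for $M=4$.

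For matrix regression, $\cA X=AX$, condition (ND) always holds. Indeed, the columns of $U=(\cA^*\bar z)V$ lie in the range of $A^T$, so $AUS=0$ forces $S=0$.
\end{remark}

\subsection{Optimality of the order $\kappa(E)$}\label{sec:low}

A \emph{deterministic level set method} is any rule that is given $b$, $\varrho$ and $\Upsilon(b\mid C)$, and chooses each $\lambda^{k+1}>0$ from the projections $\Pi_{\lambda^iC}(b)$, $i\le k$. The proof below uses an adversary of the kind devised by Brent, Winograd and Wolfe \cite{BWW} for smooth root finding.

\begin{theorem}\label{th:low}
For every exponent set $E$ and every deterministic level set method, there is an instance of type $E$ with $C\subset\bR^2$ on which the R-order is at most $\kappa(E)$. For $E=\bN$, where $\kappa(E)=1+\sqrt2$, the function $\psi$ can be taken analytic near $\lambda^*$.
\end{theorem}
\begin{proof}
\emph{Step 1: a family of instances.} Let $b=(1,0)$, and start from the disc of radius $\sqrt2$ centered at $(0,1)$. It has $\umu=1$ and $D_0(\mu)=\sqrt{\mu^2+1}-\sqrt2$ for $\mu>1$. There $D_0$, $D_0''$ and $(\mu^2-D_0^2)''$ are all positive. Choose $\varrho$ so that $\mu^*=2$. The corresponding function $T_0$ is analytic with $T_0''>0$ on some interval $\mathcal I=[-\bar s,\bar s]$, $\bar s\le1$. Let $\mathcal M:=T_0'(\mathcal I)$.

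Let $\mathcal G$ be the Banach space of functions on $\bR$ with Lipschitz derivative and support in $[-\bar s/2,\bar s/2]$, normed by $\|g\|_{\mathcal G}:=\operatorname{ess\,sup}|g''|$. For small $g\in\mathcal G$, put $T_g:=T_0+g$. Then $1/L\le T_g''\le L$ a.e.\ on $\mathcal I$ for a fixed $L$, and $T_g'(\mathcal I)=\mathcal M$. Define $h_g:=h_0$ outside $\mathcal M$, and
\[
h_g(\mu):=T_g(s)+\mu(\tfrac12\varrho^2-s)\qquad\text{for }\mu=T_g'(s),\ s\in\mathcal I .
\]
On $\mathcal M$ we have $h_g'=\frac12\varrho^2-s$ and, a.e., $h_g''=-1/T_g''(s)$. Near the ends of $\mathcal M$, $h_g=h_0$. As $\|g\|_{\mathcal G}\to0$, the function $h_g$ and its first two derivatives converge to those of $h_0$, uniformly outside null sets. So there is $\varepsilon>0$ such that $D_g:=\sqrt{\mu^2-2\mu h_g}$ satisfies \eqref{eq:D} whenever $\|g\|_{\mathcal G}\le\varepsilon$.

Theorem~\ref{th:conv} now provides a set $C_g$. Its function $T$ equals $T_g$ on $\mathcal I$, and its root is $\mu_g^*=2+g'(0)$. The projection at $\mu\notin\mathcal M$ does not depend on $g$. The projection at $\mu=T_g'(s)$ is unchanged if we add to $g$ a function $\phi$ with $\phi(s)=\phi'(s)=0$.

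\emph{Step 2: perturbations that the method cannot see.} For a constant $A\ge\max\{3,1/\bar s\}$, define
\[
\Delta_0:=1,\qquad\ell_{k+1}:=A^{-(k+1)^2}\Delta_k\quad(k\ge0),\qquad\Delta_k:=\ell_k\prod_{j=1}^{k-1}\ell_{k-j}^{\nu_j}\quad(k\ge1).
\]
Then $\ell_1\le\bar s$ and $\ell_{k+1}\le\ell_k/3$. We claim that there is $B$, independent of $A$ and $k$, with the following property. For any $s_1,\dots,s_k\in\mathcal I$ with $|s_i|\ge\ell_i$, there is $\phi_k\in\mathcal G$ that equals a finite sum $\sum_jc_{k,j}s^{\alpha_j}$ on $[0,\bar s/4]$ and satisfies
\begin{equation}\label{eq:phi}
\phi_k(s_i)=\phi_k'(s_i)=0\ \ (i\le k),\qquad\phi_k'(0)=\Delta_k,\qquad\|\phi_k\|_{\mathcal G}+\sum_j|c_{k,j}|\le B^{(k+1)^2}.
\end{equation}

Fix a smooth function $\chi$ that is supported in $[-\frac12,\frac12]$ and equals $1$ on $[-\frac14,\frac14]$. For $k=0$, take $s\chi(s/\bar s)$. For $k\ge1$, list each $|s_i|$ twice, in increasing order $x_1\le\dots\le x_{2k}$. Let $\omega=\sum_jc_jx^{\alpha_j}$ be given by Lemma~\ref{lm:muntz} for $\alpha_0,\dots,\alpha_{2k}$. Since the gaps of $E$ are bounded, $\log\Theta=O(k^2)$. From $\ell_{k-j}\le x_{2j+1}=x_{2j+2}\le1$ we get
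\[
|c_j|\le\Theta,\qquad|c_0|\le\Theta x_1^2,\qquad\Theta^{-1}\Delta_k\le|c_1|\le\Theta x_1 .
\]
Define
\[
\phi_k(s):=\frac{\Delta_k}{c_1}\cdot\begin{cases}\omega(s)\chi(s/\bar s),&s\ge0,\\(c_0+c_1s)\chi(s/x_1),&s<0.\end{cases}
\]
This function is continuously differentiable and has the required zeros and derivative at $0$. The prefactor is at most $\Theta$ in absolute value. The second derivative of the first branch is $O(k^3\Theta)$, because $E$ has no element in $(0,1)\cup(1,2)$. That of the second branch is $O(\Theta)$, by the bounds on $c_0$ and $c_1$. This proves \eqref{eq:phi}.

For $E=\bN$ we can instead take $\phi_k$ to be a polynomial times $\chi(s/\bar s)$ on all of $\bR$. Let $\omega(s)=\prod_i(s-s_i)^2$, so that $|\omega'(0)|=2\omega(0)|\sum_i1/s_i|$. If $k=1$ or $x_3\ge2kx_1$, then $|\omega'(0)|\ge\omega(0)/x_1\ge\Delta_k$, and we use a multiple of $\omega$. Otherwise $x_1\ge\ell_{k-1}/(2k)$. The recursion gives $\ell_2=A^{-3}\ell_1^2$ and $\ell_{i+1}=A^{-2i-1}\ell_i^2\ell_{i-1}$ for $i\ge2$, so $\ell_k\le\ell_{k-1}^2$. Hence $(s\omega)'(0)=\omega(0)\ge\Delta_k/(4k^2)$, and we use a multiple of $s\omega$. In both cases \eqref{eq:phi} holds, since the coefficients of $\omega$ have absolute sum at most $4^k$.

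\emph{Step 3: the adversary.} Choose $A$ so large that $L\sum_{k\ge0}(B/A)^{(k+1)^2}\le\varepsilon/2$. Let $T_0^{[2]}$ be the quadratic Taylor polynomial of $T_0$ at $0$. Put $g_0:=\chi(s/\eta)(T_0^{[2]}-T_0)$, with $\eta\in(0,\bar s]$ so small that $\|g_0\|_{\mathcal G}\le\varepsilon/2$.

Suppose that $g_k$ has been defined, together with the first $k$ queries $\mu_i=1/\lambda^i$ of the method on $C_{g_k}$ and with nodes $|s_i|\ge\ell_i$. Here $T_{g_k}'(s_i)=\mu_i$ if $\mu_i\in\mathcal M$, and $s_i=\bar s$ otherwise. Both functions
\[
g_{k+1}:=g_k\pm LA^{-(k+1)^2}\phi_k
\]
give the same first $k$ projections as $g_k$, and hence the same next query $\mu_{k+1}$. They move the root by $\pm L\ell_{k+1}$. Choose the sign so that $|\mu_{k+1}-\mu^*_{g_{k+1}}|\ge L\ell_{k+1}$. The new node then satisfies $|s_{k+1}|\ge\ell_{k+1}$, and the induction continues.

By \eqref{eq:phi}, the $g_k$ converge in $\mathcal G$ to some $g$ with $\|g\|_{\mathcal G}\le\varepsilon$. On $[0,\eta/4]$, $T_g$ is a series in the powers $s^{\alpha_j}$ with absolutely summable coefficients. So $C_g$ gives an instance of type $E$. For $E=\bN$ the series is valid on $[-\eta/4,\eta/4]$, so $\psi$ is analytic near the root. On $C_g$ the method makes the queries $\mu_1,\mu_2,\dots$, and
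\[
|\mu_k-\mu_g^*|\ge L\ell_k-L\sum_{i>k}\ell_i\ge\tfrac12L\ell_k .
\]
Therefore $\varepsilon_N\ge c\ell_N$ for some $c>0$.

Finally, the numbers $A_k:=\log(1/\ell_k)$, with $A_0:=0$, satisfy
\[
A_{k+1}=(k+1)^2\log A+A_k+\sum_{j=1}^{k-1}\nu_jA_{k-j}.
\]
For $\kappa>\kappa(E)$, the number $\vartheta:=\kappa-1-\sum_j\nu_j\kappa^{-j}$ is positive. Choose $c'$ with $c'\vartheta\kappa^k\ge(k+1)^2\log A$ for all $k\ge0$. Induction gives $A_k\le c'\kappa^k$. So the R-order is at most $\kappa$ for every $\kappa>\kappa(E)$.
\end{proof}

\section{Conclusion and future work}

We have described the Clarke generalized Jacobian of projection norm functions exactly. For the nuclear norm, we have shown that strong semismoothness of the value function does not need constraint nondegeneracy. Hermite iterations raise the guaranteed order of the level set method to $1+\sqrt2$ in the nondegenerate case. For every exponent set $E$, they attain the best order $\kappa(E)$ possible over general closed convex sets.

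Several questions remain. The sets in Theorem~\ref{th:low} need not be spectrahedra, so the theorem does not exclude faster methods that use the algebraic form of $Q$. Theorem~\ref{th:ss} concerns $\varphi$ and does not settle the order of semismoothness of $\Pi_Q$ itself. Our rates are asymptotic, and an analysis with inexact subproblems and a numerical study are still to be done.

\begin{thebibliography}{99}
\bibitem{ABDFR} Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Math. Program. 174 (2019)
\bibitem{BB} Barzilai, J., Ben-Tal, A.: Nonpolynomial and inverse interpolation for line search: synthesis and convergence rates. SIAM J. Numer. Anal. 19 (1982)
\bibitem{BF} van den Berg, E., Friedlander, M.P.: Sparse optimization with least-squares constraints. SIAM J. Optim. 21 (2011)
\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
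\bibitem{BS} Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
\bibitem{BWW} Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. 20 (1973)
\bibitem{CMS} Chen, R., Ma, J., Sun, D.: On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977
\bibitem{FKP} Fukui, T., Kurdyka, K., Paunescu, L.: An inverse mapping theorem for arc-analytic homeomorphisms. Banach Center Publ. 65 (2004)
\bibitem{JZZ} Jin, B., Zhao, Y., Zou, J.: Iterative parameter choice by discrepancy principle. IMA J. Numer. Anal. 32 (2012)
\bibitem{Kato} Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer (1976)
\bibitem{KT} Khare, A., Tao, T.: On the sign patterns of entrywise positivity preservers in fixed dimension. Amer. J. Math. 143 (2021); arXiv:1708.05197
\bibitem{KZ} Kunisch, K., Zou, J.: Iterative choices of regularization parameters in linear inverse problems. Inverse Problems 14 (1998)
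\bibitem{Levin} Levin, L.A.: Universal sequential search problems. Probl. Inf. Transm. 9 (1973)
\bibitem{LSY} Li, Q., Sun, D., Yuan, Y.: An efficient sieving based secant method for sparse optimization problems with least-squares constraints. SIAM J. Optim. 34 (2024)
\bibitem{LST} Li, X., Sun, D., Toh, K.-C.: On efficiently solving the subproblems of a level-set method for fused lasso problems. SIAM J. Optim. 28 (2018)
\bibitem{MMS} Ma, C., Ma, J., Sun, D.: A level set method with secant iterations for the least-squares constrained nuclear norm minimization. arXiv:2603.12812
\bibitem{RF} Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638
\bibitem{PQS} Potra, F.A., Qi, L., Sun, D.: Secant methods for semismooth equations. Numer. Math. 80 (1998)
\bibitem{RFP} Recht, B., Fazel, M., Parrilo, P.A.: Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Rev. 52 (2010)
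\bibitem{Sturm} Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. 10 (2000)
\bibitem{Tamir} Tamir, A.: Rates of convergence of a one-dimensional search based on interpolating polynomials. J. Optim. Theory Appl. 27 (1979)
\bibitem{ZS} Zhou, Z., So, A.M.-C.: A unified approach to error bounds for structured convex optimization problems. Math. Program. 165 (2017)
\end{thebibliography}

\end{document}
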